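\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dm}{\delta_{max}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{BASMOP: Bounded-batch additional sampling trust region method with an optimal radius rule for multi-objective problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic trust region methods that control the radius by a sampled test rely on growing samples, unless the data are interpolated. We show that this growth is forced by the classical radius update and can be avoided. With a bounded batch and fixed update factors, such a method needs $\Omega(\eps^{2-n})$ iterations to reach an $\eps$-critical point of a simple convex problem in $\R^n$, and almost surely does not converge. We propose a radius rule, based on betting, that needs one sample for the model and one for the test. For non-convex multi-objective problems with Lipschitz losses it drives the Pareto criticality measure to zero almost surely, and it keeps the expected worst increase among the objectives below any prescribed budget $\tau$. Its complexity is $O(\eps^{-4}\log(1/\tau))$, with an extra $\log\log$ term when $\eps$ is not given. The smoothness constant, the variance and the optimality gap need not be known. We prove a matching lower bound for all bounded-batch methods that carry no direction between iterations.
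\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{mop}
\min_{x\in\R^n} f(x):=(f^1(x),\dots,f^q(x))^T,\qquad f^i(x)=\E\,F^i(x,\xi),
\end{equation}
with smooth, possibly non-convex objectives. The main example is that of finite sums $f^i=\frac1N\sum_j f^i_j$. There a sample $\xi=(j_1,\dots,j_q)$ has uniform marginals and $F^i(\cdot,\xi)=f^i_{j_i}$. We look for points at which the marginal function $\omega$ of \cite{FS} is small.

A trust region method finds its own step size by testing its steps. The stochastic versions \cite{CMS,BCMS} pay for this with samples that grow as the radius shrinks. If the noise level is fixed, only a neighborhood of stationarity is guaranteed \cite{CBS}; see also the survey \cite{BCS}. Variants with a constant batch either use a prescribed step sequence in place of the test \cite{CSS} or assume interpolation \cite{YW}.

Additional sampling \cite{LSOS,KKMY} aims to keep the batch small: a tiny independent sample checks each step, and the batch grows when the check fails. Krklec Jerinki\'c, Rute\v{s}i\'c and Trombini \cite{ASMOP} brought this technique to the multi-objective trust region framework of \cite{VOS}. They show $\liminf_k\omega(x_k)=0$ for their method ASMOP, both when the full sample is reached and when it is not. The second scenario is very special, however. If all sample sizes stay below $N$, the inequality in the proof of \cite[Lemma 4]{ASMOP}, summed over the accepted steps, gives $\liminf_k\max_{i,j}\|\nabla f^i_j(x_k)\|=0$. Thus all losses of all objectives must be nearly stationary at the same points. The experiments in \cite{ASMOP} also show that the amount of permitted non-monotonicity matters greatly, and its choice is left open.

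Two questions follow. Can a method whose radius is governed by an additional sample keep a bounded batch on noisy and conflicting objectives? If so, how does its cost depend on the permitted non-monotonicity? We answer both. Let $G$ bound the sampled gradients and let $\sigma^2\le G^2$ bound their variance. Let $\Delta$ bound the largest common decrease of the objectives, and let $T_\eps$ be the first $k$ with $\omega(x_k)\le\eps$.

\begin{itemize}
\item The proposed method, BASMOP, draws two samples per iteration. It satisfies $\omega(x_k)\to0$ almost surely and $\E\max_i(f^i(x_k)-f^i(x_0))\le\tau$. For $\tau\le\Delta$ and all $\eps>0$ simultaneously,
\[
\E T_\eps=O\left(\frac{\sigma^2+\eps^2}{\eps^4}\Big[\bar L\Delta+G^2(1+\ln q)\Big(\ln\frac{2\Delta}{\tau}+\ln\ln\Big(3+\frac\sigma\eps\Big)\Big)\Big]\right),
\]
where $\bar L$ is the curvature constant \eqref{Lbar}. The only problem constant that the method uses is $G$ (Theorems \ref{safe}--\ref{as}).
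\item For $q\ge2$, every bounded-batch method that stores no direction and respects the budget $\tau$ needs $\Omega(G^4\eps^{-4}\ln(2\Delta/\tau))$ iterations, whatever its models, tests and radius rule. In particular, no such method can be monotone (Theorem \ref{lower}).
\item With fixed update factors and a test of ratio type, such a method needs $\Omega(\eps^{2-n})$ iterations, even if no budget is imposed (Theorem \ref{fixed}).
\end{itemize}

Other stochastic multi-objective methods work differently. The stochastic multi-gradient \cite{LV} is biased. The bias can be removed by larger samples \cite{PerObj}, by tracking the gradients \cite{MoCo}, or by independent samples with tuned steps \cite{MoDo}. Variance reduction \cite{STIM,Clip} improves the dependence on $\eps$ when the individual losses are smooth. It accumulates gradient estimates over many iterations, which places it outside the scope of our lower bounds.

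For $q=1$, the term containing $\bar L\Delta$ is the bound for optimally tuned stochastic gradient descent \cite{GL}. Here it is obtained in a single run and with no logarithmic factor. By comparison, the bounds for AdaGrad lose polynomial factors when it is not tuned \cite{WWB}, and grid search loses logarithmic ones \cite{AK}. Inner products of stochastic gradients have long been used to adapt steps \cite{Kesten,Baydin}, and \cite{PDF} shows how weak this signal is. Closest to our rule is \cite{ZCO}, which learns the step from two independent gradients but needs the smoothness constant.

Several ingredients are borrowed. Making a step proportional to the wealth of a bettor, and learning the fraction to stake, come from \cite{Kelly,OP,CO}. The mixture over fractions follows \cite{KvE}, and withholding part of each record gain is a form of drawdown control \cite{GZ}. The objectives are combined by exponential weights \cite{CBL} driven by observed decreases, in the spirit of \cite{FAMO}. Radii proportional to the gradient norm appear in \cite{FY}.

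Section 2 fixes the terminology and Section 3 states the method. Section 4 contains its analysis, Section 5 the lower bounds, and Section 6 the conclusions.

\section{Preliminaries}
The marginal function of \cite{FS} vanishes exactly at Pareto critical points. By the minimax theorem,
\begin{equation}\label{omega}
\omega(x):=-\min_{\|d\|\le1}\max_i\langle\nabla f^i(x),d\rangle=\min_{\lambda\ge0,\ \sum_i\lambda^i=1}\Big\|\sum_i\lambda^i\nabla f^i(x)\Big\|.
\end{equation}
Hence $\omega$ is $L$-Lipschitz if all the $\nabla f^i$ are. We normalize the scalar representation of \cite{VOS,ASMOP} at the starting point,
\[
\phi(x):=\max_i\big(f^i(x)-f^i(x_0)\big).
\]
Non-monotone methods allow a bounded total increase of such a function, as in \cite[Lemma 5]{ASMOP}. We use the following version of this property.

\begin{definition}
A method \emph{respects the budget} $\tau\ge0$ on a problem if $\E\phi(x_k)\le\tau$ for all $k$.
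\end{definition}

A method that may store vectors can stand still and average gradients, which amounts to a growing sample. To give a bounded batch its meaning, we let a method remember arbitrary scalars but no direction.

\begin{definition}\label{mb}
A \emph{mini-batch method} with batch size $b$ and maximal radius $\dm$ maintains a point $x_k$ and an arbitrary internal state $s_k$. At iteration $k$ it draws fresh independent samples $\xi_1,\dots,\xi_b$ and is shown the functions
\[
\psi^i_l(d)=F^i(x_k+d,\xi_l)-F^i(x_k,\xi_l),\qquad\|d\|\le\dm .
\]
From these and $s_k$ it computes, possibly at random, a state $s_{k+1}$ and a step $d_k$ with $\|d_k\|\le\dm$. It then sets $x_{k+1}=x_k+d_k$; a rejection is the step $d_k=0$. We require orthogonal invariance: if each $\psi^i_l$ is replaced by $\psi^i_l\circ Q^T$ with $Q$ orthogonal, the law of the output becomes that of $(s_{k+1},Qd_k)$.
\end{definition}

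The state may contain the counter $k$, weights, and all past radii, norms and ratios. Within an iteration, any derivatives and any number of trial points may be used. Only differences of sampled values are shown, since we assume no bound on the noise in the values themselves. The class contains stochastic gradient descent with any schedule, AdaGrad with a scalar step, and the methods of \cite{CMS,CSS,LV,MoDo} when run with a fixed batch and invariant subproblem solvers.

\section{Algorithm}
Let $G$ be a bound on $\|\nabla F^i\|$, and put
\[
\ell=1+\ln q,\qquad\Lambda=14\ell,\qquad\bar\kappa_j=2^{-j}/\Lambda,\quad j=1,2,\dots
\]
Besides $x_k$, the method stores $q+4$ numbers. These are the measured decreases $R^i_k$ of the objectives, a wealth $B_k$, its record value $\bar B_k$, and two running sums $Z_k$ and $V_k$.

\medskip
\noindent{\bf Algorithm 1.} \textit{(BASMOP)}
\begin{itemize}
\item[Step 0.] \textit{Initialization.} Choose $x_0\in\R^n$, $\tau>0$ and $\dm>0$. Set $B_0=\bar B_0=\tau/2$, $R_0=0\in\R^q$, $Z_0=V_0=0$ and $k=0$.
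\item[Step 1.] \textit{Weights and stake.} Let $\lambda_k$ be the probability vector with $\lambda^i_k\propto\exp(-4\ell R^i_k/\bar B_k)$. Set
\[
w_{k,j}=\frac{\exp(\bar\kappa_jZ_k-\Lambda\bar\kappa_j^2V_k)}{j(j+1)},\qquad\kappa_k=\frac{\sum_j\bar\kappa_jw_{k,j}}{\sum_jw_{k,j}},
\]
and $\alpha_k=\min\{\kappa_kB_k/G^2,\ \dm/G\}$.
\item[Step 2.] \textit{Iterate update.} Draw $\xi_k$. Set $g_k=\sum_i\lambda^i_k\nabla F^i(x_k,\xi_k)$ and $\delta_k=\alpha_k\|g_k\|$. Choose a symmetric $H_k$ and let $m_k(d)=\langle g_k,d\rangle+\frac12\langle d,H_kd\rangle$. Find $d_k$ with
\begin{equation}\label{cauchy}
\|d_k\|\le\delta_k,\qquad m_k(d_k)\le m_k(-\alpha_kg_k),
\end{equation}
and set $x_{k+1}=x_k+d_k$.
\item[Step 3.] \textit{Additional sampling.} Draw an independent $\xi'_k$ and compute
\[
r^i_k=F^i(x_k,\xi'_k)-F^i(x_{k+1},\xi'_k),\qquad g'_k=\sum_i\lambda^i_k\nabla F^i(x_k,\xi'_k),
\]
\[
\rho_k=\frac{\langle\lambda_k,r_k\rangle-\frac12\alpha_k\langle g_k,g'_k\rangle}{\kappa_kB_k},\qquad v_k=\frac{\|g_k\|^2}{G^2}.
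\]
\item[Step 4.] \textit{Radius update.} Set $B^+_k=B_k(1+\kappa_k\rho_k-10\ell\kappa_k^2v_k)$ and
\[
B_{k+1}=\min\{B_k^+,\tfrac12(B^+_k+\bar B_k)\},\qquad\bar B_{k+1}=\max\{\bar B_k,B_{k+1}\}.
\]
\item[Step 5.] \textit{Counter update.} Set $R_{k+1}=R_k+r_k$, $Z_{k+1}=Z_k+\rho_k$ and $V_{k+1}=V_k+v_k$. Increase $k$ by one and go to Step 1.
\end{itemize}

The numerator of $\rho_k$ is the margin in a sufficient decrease test on the additional sample. Step 4 multiplies the wealth, and with it the radius, by a factor that depends on this margin. The fraction $\kappa_k$ measures how much the tests have been worth so far. When they are mostly noise it is small, and the factor is close to one. The term $10\ell\kappa_k^2v_k$, together with the withheld half of each record gain, pays for the errors in the $R_k^i$ and for the changing weights.

Condition \eqref{cauchy} holds for the Cauchy point and for every better step. The matrix $H_k$ may depend on $\xi_k$ in any way. With $H_k=0$, or with any other invariant choice of $H_k$ and $d_k$, BASMOP is a mini-batch method with $b=2$.

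The additional sample acts on the radius and never rejects a step. A veto would follow the majority of the data instead of their mean. For instance, suppose that two thirds of the losses on the real line have slope $1$ and one third have slope $-3$. The mean slope is $-1/3$. If the step $-\alpha g_k$ is accepted only when an independent loss decreases, the expected move is $-\alpha/9$, which is uphill for every $\alpha>0$.

\section{Convergence analysis}
We work under the following assumptions.

\begin{assumption}\label{A1}
Each $F^i(\cdot,\xi)$ is differentiable with $\|\nabla F^i(x,\xi)\|\le G$. Each $\nabla f^i$ is $L$-Lipschitz, and $\E\|\nabla F^i(x,\xi)-\nabla f^i(x)\|^2\le\sigma^2$.
\end{assumption}
\noindent One may always take $\sigma=G$.

\begin{assumption}\label{A2}
There is $\Delta>0$ such that $\phi(x)\ge-\Delta$ for all $x$.
\end{assumption}
\noindent It is enough that one objective be bounded below.

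\begin{assumption}\label{A3}
There is $\beta\ge0$ such that $\|H_k\|\le\beta$ for all $k$.
\end{assumption}

Let $\F_k$ be the history before $\xi_k$ is drawn, and write $\E_k=\E(\cdot\,|\,\F_k)$. Then $\lambda_k$, $\kappa_k$ and $\alpha_k$ are $\F_k$-measurable. Put
\begin{equation}\label{Lbar}
\bar g_k=\E_kg_k=\sum_i\lambda_k^i\nabla f^i(x_k),\qquad\bar L=L+2\beta+G/\dm .
\end{equation}
By \eqref{omega} and convexity of the squared norm,
\begin{equation}\label{gbar}
\|\bar g_k\|\ge\omega(x_k),\qquad\E_k\|g_k\|^2\le\|\bar g_k\|^2+\sigma^2 .
\end{equation}
Moreover, $v_k\le1$ and $0<\kappa_k\le1/(2\Lambda)$. Hence, if $B_k>0$,
\begin{equation}\label{bounds}
\begin{gathered}
|r^i_k|\le G\delta_k\le\kappa_kB_k\sqrt{v_k},\qquad|\rho_k|\le\tfrac32\sqrt{v_k},\\
|B_k^+/B_k-1|\le2\kappa_k\sqrt{v_k}\le\tfrac1{14}.
\end{gathered}
\end{equation}
By induction $B_k>0$ for all $k$, so the algorithm is well defined.

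Step 4 has two cases. If $B_k^+\le\bar B_k$, then $(B_{k+1},\bar B_{k+1})=(B_k^+,\bar B_k)$. Otherwise both $B_{k+1}$ and $\bar B_{k+1}$ equal the average of $B_k^+$ and $\bar B_k$. In either case
\begin{equation}\label{record}
B_{k+1}+\bar B_{k+1}=B_k^++\bar B_k,\qquad B_{k+1}\bar B_{k+1}\ge B_k^+\bar B_k .
\end{equation}

We first recall the standard inequality for exponential weights.

\begin{lemma}\label{hedge}
Let $y_k\in\R^q$ satisfy $\|y_k\|_\infty\le c_k$, and put $Y_k=\sum_{t<k}y_t$. Let $0<\mu_0\le\mu_1\le\dots$, and let $\pi_k$ be the probability vector with $\pi^i_k\propto\exp(Y^i_k/\mu_k)$. Then, for every $T$,
\[
\max_iY^i_T\le\sum_{k<T}\langle\pi_k,y_k\rangle+\mu_T\ln q+\sum_{k<T}\frac{c_k^2}{2\mu_k}.
\]
\end{lemma}
\begin{proof}
By the power mean inequality, $P(Y,\mu)=\mu\ln(\frac1q\sum_ie^{Y^i/\mu})$ is nonincreasing in $\mu$. Together with Hoeffding's lemma this gives
\[
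P(Y_{k+1},\mu_{k+1})-P(Y_k,\mu_k)\le\mu_k\ln\sum_i\pi^i_ke^{y^i_k/\mu_k}\le\langle\pi_k,y_k\rangle+\frac{c_k^2}{2\mu_k}.
\]
Sum over $k$, and use $P(0,\mu_0)=0$ and $\max_iY^i\le P(Y,\mu)+\mu\ln q$.
\end{proof}

The next result shows that the budget is respected. Its proof uses neither $L$ nor the second part of \eqref{cauchy}, so it holds however poor the models are.

\begin{theorem}\label{safe}
Suppose that Assumptions \ref{A1}--\ref{A2} hold. For every almost surely finite stopping time $T$,
\begin{equation}\label{energy}
\E\Big[\phi(x_T)+\tfrac12\bar B_T+\tfrac12\sum_{k<T}\alpha_k\|\bar g_k\|^2\Big]\le\tau .
\end{equation}
In particular, BASMOP respects the budget $\tau$. With $\bar B_\infty=\sup_k\bar B_k$, we also have
\begin{equation}\label{finite}
\E\bar B_\infty+\E\sum_{k=0}^\infty\alpha_k\|\bar g_k\|^2\le2(\Delta+\tau).
\end{equation}
\end{theorem}
\begin{proof}
Put $\mu_k=\bar B_k/(4\ell)$ and $\bar r^i_k=f^i(x_k)-f^i(x_{k+1})$. Then
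\[
\phi(x_T)\le\max_i(-R^i_T)+\max_i\sum_{k<T}(r^i_k-\bar r^i_k).
\]
Apply Lemma \ref{hedge} to the first term with $y_k=-r_k$ and $c_k=G\delta_k$. The resulting weights are the $\lambda_k$. Apply it to the second term with $y_k=r_k-\bar r_k$ and $c_k=2G\delta_k$, and call the weights $\pi_k$. Since $2\mu_T\ln q\le\bar B_T/2$, we obtain
\begin{equation}\label{p1}
\phi(x_T)\le\frac{\bar B_T}2+\sum_{k<T}\Big(-\langle\lambda_k,r_k\rangle+\frac{5G^2\delta_k^2}{2\mu_k}+\langle\pi_k,r_k-\bar r_k\rangle\Big).
\end{equation}
By \eqref{bounds} and $\bar B_k\ge B_k$, we have $5G^2\delta_k^2/(2\mu_k)\le10\ell\kappa_k^2v_kB_k$. Steps 3 and 4 therefore give
\[
-\langle\lambda_k,r_k\rangle+\frac{5G^2\delta_k^2}{2\mu_k}\le-(B_k^+-B_k)-\tfrac12\alpha_k\langle g_k,g_k'\rangle .
\]
By \eqref{record}, $\sum_{k<T}(B_k^+-B_k)=B_T+\bar B_T-\tau\ge\bar B_T-\tau$. Substituting in \eqref{p1},
\[
\phi(x_T)+\tfrac12\bar B_T+\tfrac12\sum_{k<T}\alpha_k\langle g_k,g'_k\rangle\le\tau+\sum_{k<T}\langle\pi_k,r_k-\bar r_k\rangle .
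\]
The vector $\pi_k$ is $\F_k$-measurable, and $\xi'_k$ is independent of $\F_k$, $\xi_k$ and $d_k$. Hence $\E_k\langle\pi_k,r_k-\bar r_k\rangle=0$ and $\E_k\langle g_k,g'_k\rangle=\|\bar g_k\|^2$. All summands are bounded, so \eqref{energy} holds for bounded $T$. The general case follows from Fatou's lemma, because $\phi\ge-\Delta$. Taking $T$ constant and letting $T\to\infty$ gives \eqref{finite}.
\end{proof}

It remains to show that the radius does not collapse too early. The next lemma says that tests which succeed on average make the wealth grow exponentially.

\begin{lemma}\label{bet}
Suppose that Assumption \ref{A1} holds. For all $T\ge0$ and $j\ge1$,
\[
Z_T-2^{-j}V_T\le2^{j+1}\Lambda\ln\frac{2(j+1)\bar B_T}{\tau}.
\]
If Step 1 uses the constant $\kappa_k=\bar\kappa_j$ instead, the inequality holds for that $j$ without the factor $j+1$.
\end{lemma}
\begin{proof}
Let $u_k(\kappa)=\kappa\rho_k-\Lambda\kappa^2v_k$. We have $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$, and $10\ell+4\le\Lambda$. So \eqref{bounds} gives $\ln(B_k^+/B_k)\ge u_k(\kappa_k)$. By the second part of \eqref{record},
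\begin{equation}\label{p2}
\sum_{k<T}u_k(\kappa_k)\le\ln\frac{B_T\bar B_T}{B_0\bar B_0}\le2\ln\frac{2\bar B_T}\tau .
\end{equation}
Since $\sum_{k<T}u_k(\bar\kappa_j)=\bar\kappa_j(Z_T-2^{-j}V_T)$, this proves the last claim.

On $[0,1/(2\Lambda)]$ we have $(u_k')^2\le\frac{25}4v_k\le2\Lambda v_k=-u_k''$, so $e^{u_k}$ is concave there. Let $W_k=\sum_jw_{k,j}$, so that $W_0=1$. Jensen's inequality yields
\[
\frac{W_{k+1}}{W_k}=\sum_j\frac{w_{k,j}}{W_k}e^{u_k(\bar\kappa_j)}\le e^{u_k(\kappa_k)}.
\]
Thus $\ln w_{T,j}\le\ln W_T\le2\ln(2\bar B_T/\tau)$ by \eqref{p2}. The first claim follows from $j(j+1)\le(j+1)^2$.
\end{proof}

Away from critical points, the tests do succeed on average once the radius is small.

\begin{lemma}\label{drift}
Suppose that Assumptions \ref{A1} and \ref{A3} hold. Given $\eps>0$, let $\chi=1+\sigma^2/\eps^2$, and let $j$ satisfy $8\chi\le2^j<16\chi$. Whenever $\omega(x_k)>\eps$,
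\[
G^2\,\E_k(\rho_k-2^{-j}v_k)\ge\frac{\eps^2}8-\bar L\chi\,\alpha_k\|\bar g_k\|^2 .
\]
\end{lemma}
\begin{proof}
We omit the index $k$ on $\alpha$, $g$, $\bar g$ and $d$. Condition \eqref{cauchy} gives $\langle g,d\rangle+\alpha\|g\|^2\le\beta\alpha^2\|g\|^2$. As $\|d\|\le\alpha\|g\|$,
\[
\|d+\alpha g\|^2\le2\alpha\big(\langle g,d\rangle+\alpha\|g\|^2\big)\le2\beta\alpha^3\|g\|^2 .
\]
By Young's inequality, $|\langle\bar g,d+\alpha g\rangle|\le\frac\alpha4\|\bar g\|^2+2\beta\alpha^2\|g\|^2$. Put $S=\E_k\|g\|^2$. The descent lemma for $\sum_i\lambda^i_kf^i$ now gives
\[
\E_k\langle\lambda_k,r_k\rangle\ge\tfrac34\alpha\|\bar g\|^2-(L+2\beta)\alpha^2S .
\]
With $a=\kappa_kB_k/G^2\ge\alpha$, it follows that
\[
G^2\E_k\rho_k\ge\frac\alpha a\Big(\tfrac14\|\bar g\|^2-(L+2\beta)\alpha S\Big)\ge\tfrac14\|\bar g\|^2-\bar L\alpha S .
\]
The last inequality is clear if $\alpha=a$. Otherwise $\alpha=\dm/G$, and it follows from $\frac14\|\bar g\|^2\le S=(G/\dm)\alpha S$. Finally, \eqref{gbar} gives $\|\bar g\|>\eps$ and $G^2\E_kv_k=S\le\chi\|\bar g\|^2$. Since $2^{-j}\chi\le1/8$, the claim follows.
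\end{proof}

We can now prove the main complexity bound.

\begin{theorem}\label{main}
Suppose that Assumptions \ref{A1}--\ref{A3} hold. For every $\eps>0$, with $\chi=1+\sigma^2/\eps^2$,
\[
\E T_\eps\le\frac{16\chi}{\eps^2}\left[\bar L(\Delta+\tau)+16\Lambda G^2\ln\Big(4\Big(1+\frac\Delta\tau\Big)\log_2(32\chi)\Big)\right].
\]
If $\kappa_k=\bar\kappa_j$ is kept constant, with $j$ as in Lemma \ref{drift}, the factor $\log_2(32\chi)$ can be omitted.
\end{theorem}
\begin{proof}
Let $T=\min\{T_\eps,t\}$ for an integer $t$. Summing Lemma \ref{drift} over $k<T$ gives
\[
\frac{\eps^2}8\E T\le\bar L\chi\,\E\sum_{k<T}\alpha_k\|\bar g_k\|^2+G^2\,\E(Z_T-2^{-j}V_T).
\]
By \eqref{finite}, the first term is at most $2\bar L\chi(\Delta+\tau)$. By Lemma \ref{bet}, Jensen's inequality and \eqref{finite}, the second is at most
\[
32\chi\Lambda G^2\ln\big(4(j+1)(1+\Delta/\tau)\big).
\]
Use $j+1\le\log_2(32\chi)$ and let $t\to\infty$. The proofs of Theorem \ref{safe} and Lemma \ref{drift} apply to any $\F_k$-measurable $\kappa_k\in(0,1/(2\Lambda)]$, so the last claim follows in the same way.
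\end{proof}

The same run thus has complexity $O(\eps^{-2})$ on homogeneous data ($\sigma=0$). Almost sure convergence holds for the whole sequence $\omega(x_k)$.

\begin{theorem}\label{as}
Suppose that Assumptions \ref{A1}--\ref{A3} hold. Then $\lim_k\omega(x_k)=0$ almost surely. Hence, almost surely, every accumulation point of $\{x_k\}$ is Pareto critical.
\end{theorem}
\begin{proof}
By \eqref{finite}, almost surely $\bar B_\infty<\infty$ and $\sum_k\alpha_k\|\bar g_k\|^2<\infty$. Fix a rational $\eps>0$, take $j$ as in Lemma \ref{drift}, and let $X_k=Z_k-2^{-j}V_k$. By Lemma \ref{bet}, $\sup_kX_k<\infty$.

The increments of $X_k$ are bounded, so its martingale part is $o(k)$ almost surely. On the event that $\omega(x_k)>\eps$ for all large $k$, Lemma \ref{drift} then gives $\liminf_kX_k/k\ge\eps^2/(8G^2)$. This event is therefore null.

Suppose now that $\limsup_k\omega(x_k)>2\eps$. By the previous paragraph there are infinitely many disjoint intervals $[k,k')$ such that $\omega(x_k)>2\eps$, $\omega(x_{k'})\le\eps$, and $\omega(x_t)>\eps$ for $k\le t<k'$. On each of them,
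\[
\eps\le L\sum_{t=k}^{k'-1}\|d_t\|\le LG\sum_{t=k}^{k'-1}\alpha_t\le\frac{LG}{\eps^2}\sum_{t=k}^{k'-1}\alpha_t\|\bar g_t\|^2 .
\]
This contradicts the convergence of the series.
\end{proof}

\section{Lower bounds}
\subsection{The cost of the non-monotonicity budget}
We show that the term $G^4\eps^{-4}\ln(2\Delta/\tau)$ is unavoidable, even for objectives that are linear in the relevant region. The method has to travel along a corridor whose walls are formed by two objectives. It cannot do so without drifting sideways, which only a slope along the corridor can compensate. Since it cannot remember directions, it gains information about that slope only at the rate $(\eps/G)^4$ per iteration.

\begin{theorem}\label{lower}
There is an absolute constant $c_*>0$ with the following property. Let $n=2$, $q\ge2$, $0<\tau\le\Delta$ and
\[
0<\eps\le c_*\min\{G/b,\ \Delta/\dm,\ L\Delta/G\}.
\]
Suppose that a mini-batch method respects the budget $\tau$ on all finite sum problems that satisfy Assumptions \ref{A1}--\ref{A2} with constants $G$, $L$, $\Delta$ and $\sigma=G$. The method may depend on all these parameters. Then on one such problem
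\[
\E T_\eps\ge c_*\frac{G^4}{b^4\eps^4}\ln\frac{2\Delta}\tau .
\]
If the method respects the budget $0$, then $\E T_\eps=\infty$ on that problem.
\end{theorem}
\begin{proof}
In this proof $c$ and $C$ denote positive absolute constants.

\emph{The problems.} Write $x=(u,y)$, and let $x_0=0$ and $R=\Delta/(6\eps)$. Let $h(u)=u$ for $u\le2R$. Let $h'$ decrease linearly to zero on $[2R,4R]$ and vanish afterwards, so that $h\le3R$. The data consist of copies of the four functions
\[
x\mapsto G\langle e,(h(u),y)\rangle,\qquad e\in\{(\pm1,0),(0,\pm1)\}.
\]
Objectives $i=1,2$ draw $e$ independently, with probabilities $(1+\langle p^i,e\rangle)/4$, where
\[
p^1=\Big(-\theta,\frac1{2b}\Big),\qquad p^2=\Big(-\theta,-\frac1{2b}\Big)
\]
and $\theta\in[3\eps/G,4\eps/G]$ is rational. Any further objectives are copies of the second and use the same draw. Then
\[
f^{1,2}(x)=\frac G2\Big(-\theta h(u)\pm\frac y{2b}\Big).
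\]
Hence $\phi\ge-6\eps R=-\Delta$, and $\omega(x)=G\theta/2>\eps$ whenever $u\le2R$. If $c_*$ is small, then $\theta\le1/(2b)$, $\dm\le R$, and each loss has an $L$-Lipschitz gradient. This is the hard problem. Assume that $\E T_\eps<\infty$ on it, and put $T=\lfloor2\E T_\eps\rfloor$. Then $P(T_\eps\le T)\ge1/2$.

Let $P_\theta$ be the law of the run when $h$ is replaced by the identity. The two runs can be coupled to agree until $u_k$ first exceeds $R$. Therefore
\begin{equation}\label{travel}
P_\theta\Big(\max_{k\le T}u_k>R\Big)\ge\tfrac12 .
\end{equation}
Let $P_0$ be the law of the run on the linear problem with $\theta=0$. That problem is admissible and has $\phi(x)=G|y|/(4b)$, so
\begin{equation}\label{null}
\frac G{4b}\,\E_0|y_T|\le\tau .
\end{equation}

\emph{Hidden orientations.} In the linear problems a batch is a tuple $\mathbf e=(e^i_l)$ of $2b$ vectors, whose law does not depend on $x_k$. Its probability is $4^{-2b}w_\theta(\mathbf e)$, where $w_\theta(\mathbf e)=\prod_{i,l}(1+\langle p^i,e^i_l\rangle)$. For $|\theta|\le1/(2b)$,
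\begin{equation}\label{w}
\tfrac14\le w_\theta\le3,\qquad|\partial_\theta w_\theta|\le6b,\qquad|\partial^2_\theta w_\theta|\le12b^2 .
\end{equation}
Let $\Gamma$ be the group of the eight signed permutation matrices, acting on all vectors of a batch at once. Fix a representative of each orbit, and put $W_\theta(\mathbf e)=\sum_{Q\in\Gamma}w_\theta(Q\mathbf e)$.

The $k$-th batch can be generated as $Q_k\hat{\mathbf e}_k$. First draw its representative $\hat{\mathbf e}_k$, and then draw $Q_k=Q$ with probability $w_\theta(Q\hat{\mathbf e}_k)/W_\theta(\hat{\mathbf e}_k)\ge1/96$. By invariance, we may feed $\hat{\mathbf e}_k$ to the method, receive $(s_{k+1},D_k)$, and set $d_k=Q_kD_k$. Let
\[
\mathcal G=\sigma(\hat{\mathbf e}_k,D_k:k<T),\qquad A=\Big(\sum_{k<T}\|D_k\|^2\Big)^{1/2}.
\]
Given $\mathcal G$, the $Q_k$ are independent and have the laws just stated.

\emph{Moving causes harm.} Under the uniform law on $\Gamma$, the second coordinate of $QD_k$ has variance $\|D_k\|^2/2$. So the second coordinate of $d_k$ has conditional variance at least $\|D_k\|^2/24$. Let $Y$ be the difference of two conditionally independent copies of $y_T$. It is a sum of independent symmetric terms bounded by $2\|D_k\|$. Hence $\E_0(Y^2|\mathcal G)\ge A^2/12$ and $\E_0(Y^4|\mathcal G)\le48A^4$. H\"older's inequality gives
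\[
2\E_0(|y_T|\,|\,\mathcal G)\ge\E_0(|Y|\,|\,\mathcal G)\ge cA .
\]
By \eqref{null},
\begin{equation}\label{harm}
\tau\ge c\,\frac Gb\,\E_0A .
\end{equation}

\emph{Success requires moving.} The reflection $J=\mathrm{diag}(-1,1)$ satisfies $w_\theta(J\mathbf e)=w_{-\theta}(\mathbf e)$. Pair $Q$ with $JQ$ and use \eqref{w}. This shows that under $P_\theta$ the conditional mean of the first coordinate of $d_k$ is at most $Cb\theta\|D_k\|$ in absolute value. The Cauchy--Schwarz and Doob inequalities give
\[
\E_\theta\Big(\max_{k\le T}|u_k|\ \Big|\ \mathcal G\Big)\le KA,\qquad K:=Cb\theta\sqrt T+2 .
\]
Let $A_0=R/(4K)$. By Markov's inequality and \eqref{travel}, $P_\theta(A>A_0)\ge1/4$.

\emph{The two laws are close.} The same reflection shows that $W_\theta$ is even in $\theta$. So \eqref{w} gives $|W_\theta/W_0-1|\le C(b\theta)^2$. On $\mathcal G$, the density of $P_\theta$ with respect to $P_0$ is $\prod_{k<T}W_\theta(\hat{\mathbf e}_k)/W_0(\hat{\mathbf e}_k)$. Under $P_0$ the factors are independent with mean one. The density thus has second moment at most $e^{Ct}$, where $t:=T(b\theta)^4$. By Cauchy--Schwarz,
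\[
P_0(A>A_0)\ge\tfrac1{16}e^{-Ct}.
\]

Insert this in \eqref{harm} and use $GR\ge\Delta/(2\theta)$. We obtain, for an absolute constant $c_1\in(0,1)$,
\[
(\sqrt t+b\theta)\,e^{Ct}\ge c_1\frac\Delta\tau .
\]
For small $c_*$ we have $b\theta\le c_1/2$. Since $\Delta/\tau\ge1$, the inequality then forces $t\ge c$. It also gives $2e^{(C+1)t}\ge c_1\Delta/\tau$. Together these imply $t\ge c\ln(2\Delta/\tau)$. The bound follows from $\E T_\eps\ge T/2$ and $\theta\le4\eps/G$. The hard problem does not depend on $\tau$, so letting $\tau\to0$ proves the last claim.
\end{proof}

Combining Theorem \ref{lower} with Theorem \ref{safe} and the constant-$\kappa_k$ case of Theorem \ref{main}, with $H_k=0$, gives the exact order.

\begin{corollary}
Fix $q\ge2$, $b\ge2$ and $K>0$. Let $0<\tau\le\Delta$, let $\eps$ be as in Theorem \ref{lower}, and suppose that $(L+G/\dm)\Delta\le KG^2\ln(2\Delta/\tau)$. Consider the problems, of any dimension, that satisfy Assumptions \ref{A1}--\ref{A2} with $\sigma=G$. Among mini-batch methods that respect the budget $\tau$ on them, the least worst-case value of $\E T_\eps$ is
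\[
\Theta\Big(\frac{G^4}{\eps^4}\ln\frac{2\Delta}\tau\Big),
\]
with constants that depend only on $q$, $b$ and $K$.
\end{corollary}

\subsection{Radius updates by fixed factors}
We now drop the budget and show that the usual radius update fails. Let $n\ge3$, $x_0\ne0$, and
\begin{equation}\label{loc}
F^i(x,\xi)=\sqrt{1+\|x-\xi\|^2},\quad i=1,\dots,q,\qquad\xi\sim\mathcal N(0,I_n).
\end{equation}
Assumptions \ref{A1}--\ref{A2} hold with $G=L=1$ and $\Delta=\|x_0\|$. The common objective is even and has a positive definite Hessian. Hence $\omega(x)\ge c\min\{\|x\|,1\}$ for some $c>0$.

\begin{definition}\label{classical}
A mini-batch method is \emph{classical} if its state includes a radius $\delta_k\in(0,\dm]$ and the following hold on problem \eqref{loc}, for some $0<\gamma_1<1<\gamma_2$, $c_0>0$ and $p\in[0,1]$.
\begin{itemize}
\item[a)] Each iteration is either successful, with $c_0\delta_k\le\|d_k\|\le\delta_k$ and $\delta_{k+1}=\min\{\gamma_2\delta_k,\dm\}$, or unsuccessful, with $d_k=0$ and $\delta_{k+1}=\gamma_1\delta_k$.
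\item[b)] At $x_k=0$, the probability of success tends to $p$ as $\delta_k\to0$ and $k\to\infty$, uniformly in the rest of the state.
\end{itemize}
\end{definition}

Ratio tests are of this kind. Suppose that the model has sampled gradient $g$ and a bounded Hessian, and that the step is at least as good as the Cauchy point. Declare success if $\|g\|\ge\eta'\delta_k$, as in \cite{CMS}, and if the decrease on an independent sample, plus a slack $\delta_kt_k$ with $t_k\to0$, is at least $\eta$ times the model decrease. The Cauchy decrease gives a). As $\delta_k\to0$, the trial step divided by $\delta_k$ tends to $-g/\|g\|$. So b) holds with $p=P(\langle g,g'\rangle\ge\eta\|g\|^2)$, where $g'$ is the gradient of the independent sample.

\begin{theorem}\label{fixed}
For every classical mini-batch method applied to \eqref{loc},
\[
P\big(\lim_k\omega(x_k)=0\big)=0 .
\]
Moreover, there is a constant $C$, independent of $T$ and $\eps$, such that $P(T_\eps\le T)\le CT\eps^{n-2}$ for all $T\ge1$ and $\eps>0$. In particular, $\E T_\eps=\Omega(\eps^{2-n})$ as $\eps\to0$.
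\end{theorem}
\begin{proof}
We combine the Newtonian potential $\Phi(x)=\|x\|^{2-n}$ with a bounded function of the radius that absorbs the drift towards the solution.

\emph{One step.} Fix the state, and let $\delta$ be its radius. Let $\E^x$ denote expectation over one iteration from $x$, with step $d$ and new radius $\delta'$. The method sees functions of the vectors $\zeta_l=\xi_l-x$ only. Their law has density
\[
\mathcal D_x=\exp\Big(-\Big\langle x,\sum_l\zeta_l\Big\rangle-\frac b2\|x\|^2\Big)
\]
with respect to their law at $x=0$. Under the latter law, invariance makes $d$ uniform on a sphere, given $\|d\|$ and $\delta'$. As $\Phi$ is superharmonic,
\begin{equation}\label{newton}
\E^0\big(\Phi(x+d)\,\big|\,\|d\|,\delta'\big)\le\Phi(x).
\end{equation}

Let $\nu=(2n-3)/(2n-4)$, let $\nu'$ be its conjugate exponent, and take norms under $\E^0$. For $0<\|x\|\le1+\dm$ we claim that
\begin{equation}\label{holder}
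\|\mathcal D_x-1\|_{\nu'}\le C\|x\|,\qquad\|\Phi(x+d)-\Phi(x)\|_\nu\le C\Phi(x)\min\Big\{1,\frac\delta{\|x\|}\Big\}.
\end{equation}
The first bound follows from $|e^z-1|\le|z|e^{|z|}$ and Gaussian integrability. For the second, condition on $\|d\|$. If $\|d\|\le\|x\|/2$, use the mean value theorem. Otherwise, note that $(n-2)\nu=n-\frac32$ is smaller than the dimension of the sphere. The conditional $L^\nu$ norm of $\Phi(x+d)$ is therefore at most $C\|d\|^{2-n}\le C\Phi(x)$.

\emph{The correction.} The function $M(a)=p\gamma_2^a+(1-p)\gamma_1^a$ is strictly convex and $M(0)=1$. So there is $a\in(0,1)$ with $M(a)\ne1$. Let $\varsigma=\mathrm{sign}(1-M(a))$. For $\bar\delta\le\dm/\gamma_2$, to be chosen below, define on $(0,\gamma_2\bar\delta]$
\[
z(\delta)=\Big(\frac\delta{\gamma_2\bar\delta}\Big)^a,\qquad h(\delta)=1+\frac\varsigma2z(\delta)\in\big[\tfrac12,\tfrac32\big].
\]
Let $\delta\le\bar\delta$. By a), $|h(\delta')-h(\delta)|\le Cz(\delta)$. By b), if $\bar\delta$ is small and $k\ge k_0$ for a suitable $k_0$, then
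\[
\E^0h(\delta')-h(\delta)\le-cz(\delta),\qquad c=|M(a)-1|/4 .
\]
Put $Y=\Phi(x+d)h(\delta')-\Phi(x)h(\delta)$. By \eqref{newton}, $\E^0Y\le-cz(\delta)\Phi(x)$. By \eqref{holder}, $\|Y\|_\nu\le C\Phi(x)(\delta/\|x\|+z(\delta))$. Since $\delta\le\gamma_2\bar\delta z(\delta)$, H\"older's inequality gives
\[
\E^xY=\E^0Y+\E^0[(\mathcal D_x-1)Y]\le\Phi(x)z(\delta)\big(-c+C\bar\delta+C\|x\|\big).
\]
Here $C$ does not depend on $\bar\delta$. Fix $\bar\delta$, and then $r<\min\{1,c_0\bar\delta/(2\gamma_2)\}$, so small that $\E^xY\le0$ whenever $\|x\|\le r$, $\delta\le\bar\delta$ and $k\ge k_0$.

\emph{A supermartingale.} Define $U_k=0$ if $\|x_k\|>r$. Otherwise define
\[
U_k=\Phi(x_k)h(\delta_k)\ \text{ if }\delta_k\le\bar\delta,\qquad U_k=2\Phi(x_k)\ \text{ if }\delta_k>\bar\delta .
\]
By the choice of $r$, a successful step from the ball $\|x\|\le r$ leaves that ball if $\delta_k>\bar\delta/\gamma_2$. For $k\ge k_0$ there are three cases.
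\begin{itemize}
\item If $\|x_k\|\le r$ and $\delta_k\le\bar\delta$, then $U_{k+1}\le\Phi(x_{k+1})h(\delta_{k+1})$, because $\delta_{k+1}>\bar\delta$ implies $U_{k+1}=0$. Hence $\E_kU_{k+1}\le U_k$.
\item If $\|x_k\|\le r$ and $\delta_k>\bar\delta$, a success gives $U_{k+1}=0$ and a failure gives $U_{k+1}\le U_k$.
\item If $\|x_k\|>r$, then $\E_kU_{k+1}\le C$. This follows from \eqref{holder} when $\|x_k\|\le r+\dm$, and $U_{k+1}=0$ otherwise.
\end{itemize}
Therefore
\begin{equation}\label{super}
\E_kU_{k+1}\le U_k+C\,\mathbf 1\{\|x_k\|>r\},\qquad k\ge k_0 .
\end{equation}
For the finitely many $k<k_0$, \eqref{holder} gives $\E_kU_{k+1}\le C(U_k+1)$. Optional stopping now yields $\E U_{\min\{T,T_\eps\}}\le CT$. For small $\eps$, on $\{T_\eps\le T\}$ we have $\|x_{T_\eps}\|\le C\eps\le r$, so $U_{T_\eps}\ge\frac12(C\eps)^{2-n}$. This proves the bound on $P(T_\eps\le T)$ for small $\eps$. For the remaining $\eps$ it holds after enlarging $C$.

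Finally, if $\omega(x_k)\to0$, then $x_k\to0$. On this event $U_k\to\infty$, while the indicators in \eqref{super} have a finite sum. By the Robbins--Siegmund theorem \cite{RS}, a nonnegative sequence satisfying \eqref{super} has a finite limit almost surely on the event that this sum is finite. Hence the event $\omega(x_k)\to0$ is null.
\end{proof}

\section{Conclusion}
A trust region method governed by an additional sample can keep a bounded batch on noisy, conflicting objectives. This requires giving up fixed update factors, with which the exponent in the complexity grows with the dimension. The betting rule converges almost surely and has a dimension-free complexity. The non-monotonicity budget must be positive, and the number of iterations grows by order $G^4/\eps^4$ for each halving of it. Up to constants, no mini-batch method does better.

The results have limits. A bound $G$ on the sampled gradients must be known, and the budget is respected in expectation. The upper and lower bounds do not match in their dependence on $b$ and $q$, nor when $\sigma\ll G$ or $\bar L\Delta\gg G^2\ln(2\Delta/\tau)$. The constants have not been optimized, and the method has not been tested numerically.

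\end{document}
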